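\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\metric}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\newcommand{\acc}[1]{\nabla_{\dot{#1}}\,\dot{#1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}

\title{Freezing the Shape: A Short Proof of the Sufficient Condition for Geometric Flat Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanical system with symmetry can be described by \textit{group variables} and an internal \textit{shape}. Welde, Kvalheim, and Kumar showed that the group variables are a \textit{flat output} when the system is unconstrained, has as many independent inputs as the group has dimensions, and is trivialized by a section that is orthogonal to the \textit{underactuation distribution} and meets a generic rank condition. We give a shorter proof under the same hypotheses. It rests on one observation: for an orthogonal section, freezing the shape at any instant leaves the unactuated part of the acceleration at that instant unchanged. This follows from the product rule once the group and the shape are given separate time parameters. The implicit function theorem then recovers the shape, locally near generic points, from the group variables and their first two derivatives. The argument needs no principal connection, vertical or horizontal frame, Lie bracket, or Christoffel symbol. The planar rocket serves as a worked example.
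\end{abstract}

\section{Introduction}

\textit{Differential flatness} \cite{Fliess} lets one describe the motions of a control system by freely chosen output curves, with no differential equation left to integrate. This has made it a standard tool in planning for underactuated robots such as quadrotors \cite{Mellinger}. The difficulty lies in finding the output, so criteria that can be read from a mechanical model are valuable.

Rathinam and Murray \cite{RM} used the kinetic energy metric to characterize flat outputs depending only on the configuration, for systems with one unactuated degree of freedom. Sato and Iwai \cite{Sato} gave conditions for higher degrees of underactuation. These works proceed in local coordinates, and a recent account of the coordinate computation for one unactuated degree of freedom appears in \cite[Chapter 5]{Hartl}.

Welde, Kvalheim, and Kumar \cite{WKK} brought \textit{symmetry} into the construction. For an unconstrained system whose symmetry group has the same dimension as its input space, their Theorem~2 turns any orthogonal, regular section of the configuration bundle into a group-valued flat output. This result underlies the numerical method of \cite{WK}. Its proof, which is the simplest one previously known to us, expands the equations of motion in a frame supplied by a principal connection and checks that every term containing a shape derivative vanishes. Since the surviving terms matter only through the variables they contain, it is natural to ask:
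\begin{quote}\itshape
Can we see that the shape derivatives drop out without first working out the equations of motion?
\end{quote}

We do so by comparing two curves: the given motion, and the motion with the same group variables whose shape is held still. Sections~\ref{sec:bundle} and~\ref{sec:systems} fix notation and recall textbook facts. The whole argument consists of the two short proofs in Section~\ref{sec:sufficient}. The theorem and the definitions it involves are those of \cite{WKK}. Our contribution is the proof, and Section~\ref{sec:discussion} identifies the steps it shares with earlier work.

\section{Principal Bundle Geometry}
\label{sec:bundle}

All manifolds, maps, and curves are smooth. Let a Lie group $G$ act freely and properly on $Q$, by $\Phi_g(q)=g\cdot q$, and let $\pi:Q\to S=Q/G$ be the projection to the \textit{shape space}.

\begin{definition}
A \textit{section} over an open set $U\subseteq S$ is a map $\sigma:U\to Q$ with $\pi\circ\sigma=\mathrm{id}_U$. A \textit{trivialization} over $U$ is a diffeomorphism $(\pi,y):\pi^{-1}(U)\to U\times G$ with $y(g\cdot q)=g\,y(q)$.
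\end{definition}

\begin{fact}[{\cite[Chapter I]{KN}}]
\label{fact:triv}
For any section $\sigma$, the map $(s,g)\mapsto g\cdot\sigma(s)$ is the inverse of a trivialization $(\pi,y)$.
\end{fact}

This is the \textit{canonical trivialization} of $\sigma$, and $y$ gives its \textit{group variables}. Each curve in $\pi^{-1}(U)$ therefore has a unique expression
\begin{equation}
\label{eq:curve}
q(t)=g(t)\cdot\sigma\big(s(t)\big),
\end{equation}
in which $g=y\circ q$ and $s=\pi\circ q$.

\section{Unconstrained Mechanical Systems}
\label{sec:systems}

\begin{definition}
An \textit{unconstrained mechanical system} on this bundle is specified by a kinetic energy metric $\metric{\cdot}{\cdot}$, a potential $P:Q\to\mathbb{R}$, and a subbundle $F\subseteq T^*Q$ of control forces. A curve $q$ is \textit{dynamically feasible} if the force
\begin{equation}
\label{eq:force}
f=\big(\acc{q}+\grad P\big)^\flat
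\end{equation}
lies in $F$ at all times. Here $\nabla$ is the Levi-Civita connection and $v^\flat=\metric{v}{\cdot}$. The system has \textit{(broken) symmetry} if every $\Phi_g$ preserves the metric and $F$. The potential may or may not be invariant.
\end{definition}

\begin{definition}
The \textit{unactuated subbundle} $UQ\subseteq TQ$ consists of the vectors annihilated by $F$. The \textit{underactuation distribution} is
\begin{equation*}
\Delta=\spn\big\{X,\ \nabla_YX : X\in\Gamma(UQ),\ Y\in\Gamma(TQ)\big\}.
\end{equation*}
A section $\sigma$ is \textit{orthogonal} if every vector tangent to $\sigma(U)$ is orthogonal to $\Delta$.
\end{definition}

Let $X_1,\dots,X_u$ be a local basis of $UQ$. A covector lies in $F$ exactly when it annihilates $UQ$. Hence the curve \eqref{eq:curve} is feasible exactly when it obeys the \textit{local implicit dynamics}
\begin{equation}
\label{eq:implicit}
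E_i(s,\dot s,\ddot s;\,g,\dot g,\ddot g):=\metric{X_i}{\acc{q}+\grad P}=0
\end{equation}
for $i=1,\dots,u$. The arguments of $E$ are the $2$-jets of $s$ and $g$, which may be read in any charts.

\begin{definition}
A zero of $E$ is \textit{regular} if $\rank \partial E/\partial s=\dim S$ there. The local implicit dynamics are \textit{regular} if generic zeros (those in some open dense subset of the zero set) are regular.\footnote{This is the condition imposed in \cite{WKK}. There the $2$-jet of $g$ is recorded as $(g,\xi,\dot\xi)$, where $\xi$ generates the vertical part of $\dot q$ for the canonical flat connection $\ker Ty$. Differentiating \eqref{eq:curve} gives $\xi=\dot g g^{-1}$. This change of variables does not involve $s$, so it leaves $\partial E/\partial s$ unchanged. For orthogonal sections, \cite{WKK} also omits the arguments $\dot s,\ddot s$, which makes no difference by \eqref{eq:reduced} below.}
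\end{definition}

We need only the following rules of Riemannian calculus.

\begin{fact}[{\cite[Chapters 4--6]{Lee}}]
\label{fact:calculus}
Isometries preserve $\nabla$. Moreover, let $c(t,\tau)$ be any two-parameter map into $Q$, not necessarily an immersion, with covariant partial derivatives $D_t$ and $D_\tau$. For vector fields $V,W$ along $c$ we have:
\begin{enumerate}
\item[i.] \textit{Product rule:} $\partial_t\metric{V}{W}=\metric{D_tV}{W}+\metric{V}{D_tW}$, and likewise for $\tau$.
\item[ii.] \textit{Chain rule:} the covariant derivative of $t\mapsto V(t,t)$ is $(D_t+D_\tau)V$.
\item[iii.] \textit{Equality of mixed partials:} $D_\tau\partial_tc=D_t\partial_\tau c$.
\end{enumerate}
\end{fact}

\subsection{Example System}

\begin{example}[Planar Rocket]
As in \cite[Example 1]{WKK}, take $Q=SE(2)$ with coordinates $(x_1,x_2,\theta)$, metric $\mathrm{diag}(m,m,J)$, and potential $P=m\,a\,x_2$, where $a$ is the gravitational acceleration. The group $G=\mathbb{R}^2$ translates $(x_1,x_2)$, and the shape is $\theta$. For a force applied at distance $r>0$ from the center of mass, $UQ$ is spanned by
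\begin{equation*}
X=(-r\cos\theta,\,-r\sin\theta,\,1).
\end{equation*}
The metric has constant coefficients, so $\Delta$ is spanned by $X$ and $\partial_\theta X=(r\sin\theta,\,-r\cos\theta,\,0)$.
\end{example}

\section{Geometric Flat Outputs}

\begin{definition}[{\cite[Definitions 12 and 13]{WKK}}]
An output is \textit{flat} if generic feasible curves and generic output curves determine one another locally, meaning that the motion is locally a function of finitely many derivatives of the output. A flat output $y:\pi^{-1}(U)\to G$ is \textit{geometric} if $(\pi,y)$ is a trivialization.
\end{definition}

\subsection{Sufficient Condition}
\label{sec:sufficient}

\begin{proposition}[Freezing the Shape]
\label{prop:freeze}
Let $\sigma$ be an orthogonal section for a system with (broken) symmetry. For any curves $g$ in $G$ and $s$ in $U$, and any time $t_0$, the accelerations of
\begin{equation*}
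q(t)=g(t)\cdot\sigma\big(s(t)\big)\quad\text{and}\quad p(t)=g(t)\cdot\sigma\big(s(t_0)\big)
\end{equation*}
at $t_0$ differ by a vector orthogonal to $UQ$.
\end{proposition}

\begin{proof}
Give the group and the shape separate clocks:
\begin{equation*}
c(t,\tau)=g(t)\cdot\sigma\big(s(\tau)\big),\qquad W=\partial_\tau c.
\end{equation*}
Each $\Phi_g$ preserves the metric and $F$, hence $\nabla$ and $UQ$, hence $\Delta$. As $W$ is the translate by $g(t)$ of a vector tangent to $\sigma(U)$, we have $W\perp\Delta$ for all $(t,\tau)$.

Let $X\in\Gamma(UQ)$, and let $(\partial,D)$ be either $(\partial_t,D_t)$ or $(\partial_\tau,D_\tau)$. Along $c$, both $X$ and $DX=\nabla_{\partial c}X$ lie in $\Delta$, so the product rule gives
\begin{equation}
\label{eq:product}
\metric{X}{DW}=\partial\metric{X}{W}-\metric{DX}{W}=0.
\end{equation}
Since $q(t)=c(t,t)$ and $p(t)=c(t,t_0)$, rules ii and iii of Fact~\ref{fact:calculus} give, at $t=\tau=t_0$,
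\begin{equation}
\label{eq:split}
\begin{aligned}
\acc{q}&=(D_t+D_\tau)(\partial_tc+W)\\
&=\acc{p}+(2D_t+D_\tau)W.
\end{aligned}
\end{equation}
By \eqref{eq:product}, the last term is orthogonal to $UQ$.
\end{proof}

\begin{theorem}[Main Result of \cite{WKK}]
\label{thm:main}
Let an unconstrained mechanical system have (broken) symmetry, with $\dim G=\rank F$. Let $\sigma:U\to Q$ be a section with these two properties:
\begin{enumerate}
\item[I.] {\normalfont Orthogonality:} $\sigma$ is an orthogonal section.
\item[II.] {\normalfont Regularity:} the local implicit dynamics \eqref{eq:implicit} are regular.
\end{enumerate}
Then the map $y:g\cdot\sigma(s)\mapsto g$ is a geometric flat output.

Specifically, suppose a regular zero of $E$ has shape $s_0$ and group $2$-jet $j_0$. There are neighborhoods $A$ of $s_0$ and $B$ of $j_0$, and a smooth map $h:B\to A$, such that a curve \eqref{eq:curve} with $s\in A$ and $(g,\dot g,\ddot g)\in B$ is feasible if and only if
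\begin{equation}
\label{eq:flat}
q=g\cdot\sigma\big(h(g,\dot g,\ddot g)\big).
\end{equation}
\end{theorem}

\begin{proof}
The curves $q$ and $p$ of Proposition~\ref{prop:freeze} meet at $t_0$, and there they give the same value of $E$. The shape of $p$ is constant, so
\begin{equation}
\label{eq:reduced}
E(s,\dot s,\ddot s;\,g,\dot g,\ddot g)=E(s,0,0;\,g,\dot g,\ddot g).
\end{equation}
Given the output curve, feasibility is thus a system of
\begin{equation*}
u=\dim Q-\rank F=\dim Q-\dim G=\dim S
\end{equation*}
equations for $s$ alone. At a regular zero its Jacobian is invertible. The implicit function theorem then provides $A$, $B$, and $h$ such that its solutions in $A\times B$ are exactly $s=h(g,\dot g,\ddot g)$. This is \eqref{eq:flat}, and by condition II it applies near generic zeros.

Consequently, every output curve with $2$-jet in $B$ has exactly one feasible lift with shape in $A$. Differentiating \eqref{eq:flat} and using \eqref{eq:force} expresses its velocity and force through derivatives of $g$ of order at most four. So $y$ is flat, and it is geometric by Fact~\ref{fact:triv}.
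\end{proof}

The following remarks concern the scope of the theorem.

\begin{remark}
Symmetry was used only to show that each translate $g\cdot\sigma(U)$ is orthogonal to $\Delta$. This also holds if the codistribution $\Delta^\flat$ alone is preserved by the action. Indeed, for $w$ tangent to $\sigma(U)$ at $q$ and $d\in\Delta_{g\cdot q}$, the covector $d^\flat\circ T_q\Phi_g$ then lies in $\Delta_q^\flat$ and so annihilates $w$. The proof therefore covers the extension stated in \cite[Remark 2]{WKK}.
\end{remark}

\begin{remark}
Like the proof in \cite{WKK}, ours works near generic zeros of $E$. This is consistent with genericity of curves. For each $t_0$, the curves that pass through a regular zero at time $t_0$ are open and dense, in the $C^\infty$ topology, among feasible curves $[0,1]\to\pi^{-1}(U)$. Openness follows from continuity of the Jacobian. For density, extend the force along a feasible curve $q$ to a time-dependent section of $F$. Perturb the state at $t_0$, and add to the force a small constant combination of sections spanning $F$ near $q(t_0)$. By smooth dependence of the solutions of \eqref{eq:force} on these data, the resulting curves exist on $[0,1]$ and are close to $q$. At $t_0$ they realize every nearby zero of $E$, including regular ones.
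\end{remark}

\begin{remark}
The locality in the definition of flatness is essential. Take the Euclidean plane with coordinates $(x,s)$, let $G=\mathbb{R}$ translate $x$, and set $F=\spn\{ds\}$ and $P=-x\tanh s$. The section $\sigma(s)=(0,s)$ is orthogonal, and every zero of $E=\ddot x-\tanh s$ is regular. Yet only output curves with $|\ddot x|<1$ have feasible lifts.
\end{remark}

Equation \eqref{eq:reduced} also simplifies the check of regularity, since $E$ can be evaluated on motions of constant shape.

\begin{example}[Planar Rocket, \textit{continued}]
Put $\ell=J/(mr)$ and take the section $\sigma(\theta)=(\ell\sin\theta,\,-\ell\cos\theta,\,\theta)$ used in \cite{WKK}. It is orthogonal, because
\begin{equation*}
\metric{X}{\sigma'}=J-mr\ell=0,\qquad \metric{\partial_\theta X}{\sigma'}=0.
\end{equation*}
With its shape frozen the rocket simply translates, with acceleration $(\ddot g_1,\ddot g_2,0)$. Hence
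\begin{equation*}
E=-mr\big(\ddot g_1\cos\theta+(\ddot g_2+a)\sin\theta\big).
\end{equation*}
For each $\theta$, the accelerations solving $E=0$ form a line, on which $\partial E/\partial\theta$ vanishes only at the free-fall value $\ddot g=(0,-a)$. Condition II follows, and Theorem~\ref{thm:main} returns the known flat output \cite{RM,WKK}, the center of oscillation
\begin{equation*}
y=(x_1-\ell\sin\theta,\ x_2+\ell\cos\theta).
\end{equation*}
\end{example}

\section{Discussion}
\label{sec:discussion}

The proof in \cite{WKK} is built on four propositions. It equips the bundle with the canonical flat connection and forms a frame of infinitesimal generators $V_a$ and horizontal lifts $H_\alpha$. Using $[V_a,H_\alpha]=0$, it expands the acceleration into five families of terms and determines which survive. Finally, it converts the frame components of the velocity back into derivatives of the output. The coordinate approach performs a similar expansion with Christoffel symbols in place of the frame.

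Equations \eqref{eq:product} and \eqref{eq:split} take the place of these constructions. The entire effect of the shape's motion is a derivative of the single field $W$, so one application of the product rule disposes of it. What remains is the acceleration of a curve that is defined by $g$ and the point $s(t_0)$ alone. It cannot depend on $\dot s$ or $\ddot s$, so it never has to be computed. No conversion is needed at the end, because the output curve itself is the variable throughout.

Several ingredients are inherited. Projection onto $UQ$, invariance of $\Delta$, and the concluding use of the implicit function theorem all appear in \cite{WKK}. The product rule in \eqref{eq:product} is the mechanism of \cite[Eq.~(19)]{WKK}, where the argument is credited to \cite{RM,Sato}. Two-parameter maps are the standard tool of the first variation formula \cite{Lee}, and \eqref{eq:split} is a Riemannian form of the classical decomposition into transport, Coriolis, and relative accelerations. What we add is the use of that decomposition to compare a motion with its frozen counterpart. It also explains the orthogonality hypothesis physically: it ensures that the Coriolis and relative accelerations caused by changing shape can be supplied entirely by the actuators.

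\section{Conclusion}

We have reproved the sufficient condition of Welde, Kvalheim, and Kumar for an arbitrary Lie group, potential, and degree of underactuation, under their hypotheses of (broken) symmetry, matching dimensions, orthogonality, and regularity. Symmetry and orthogonality make a motion feasible at an instant exactly when the corresponding frozen motion is. The dimension and regularity conditions then determine the shape from the output, locally near generic points.

\end{document}
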